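\documentclass{llncs}
\usepackage{amsmath,amssymb}
\usepackage[boxed,linesnumbered]{algorithm2e}
\SetKwInput{KwInput}{Input}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Cl}{\mathcal{C}}
\newcommand{\nnz}{\mathbf{nnz}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\tr}{\mathrm{tr}}
\newtheorem{fact}{Fact}

\begin{document}
\title{A Simpler Analysis of Fast Coreset Construction for Projective
Clustering \textit{via} the Spectral Norm}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the dimension reduction theorem of
Pratap and Sen for projective clustering. Their theorem replaces a matrix
$A\in\R^{n\times d}$, without computing its SVD, by a matrix of rank
$O(k(j+1)/\epsilon^2)$. After adding a constant, the new matrix has the same sum
of squared distances as $A$ to every union of $k$ affine $j$-dimensional
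subspaces, within a factor $1\pm\epsilon$. We write the error as one inner
product between the residual and a low-rank matrix, so that it is controlled by
the spectral norm of the residual. We bound this norm by averaging over one
Gaussian vector. The proof needs no subspace coreset, weak triangle inequality,
sketching theorem, net or concentration inequality. The rank, accuracy and
running time are those of the original statement.
\end{abstract}

\section{Introduction}\label{sec:intro}

\paragraph{Coresets and dimension reduction:}
A coreset~\cite{AHV04} is a small summary of a dataset from which the cost of
every candidate solution can be estimated. For high-dimensional data, one often
moves the points into a low-dimensional subspace first, and then samples among
them. This paper concerns the first step. Feldman, Schmidt and
Sohler~\cite{FSS13} observed that, for sums of squared distances, the part of the
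data discarded in this step costs almost the same in every solution. It can
therefore be replaced by a single number.

\paragraph{Projective clustering:}
In the $(k,j)$-projective clustering problem, a solution is a union of $k$ linear
or affine subspaces of dimension at most $j$, and each input point pays its
squared distance to this union. Thus each cluster may have its own relevant
directions. The affine case $j=0$ is $k$-means, and the case $k=1$ is principal
component analysis.

\subsection{Our contribution}
The reduction of~\cite{FSS13} uses the SVD of the input. The main theorem of
Pratap and Sen~\cite{PS18} replaces it with a random sketch, which is faster when
$k$ and $j$ are small. We give a simpler proof of their theorem, in the following
form. Here $A^{(m)}$ is a best rank-$m$ approximation of $A$, and
$\dist^2(A,\Cl)$ is the sum of squared distances from the rows of $A$ to $\Cl$.

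\begin{theorem}\label{thm:main}
Let $A\in\R^{n\times d}$ and $\epsilon\in(0,1)$, and let $k\ge1$ and $j\ge0$ be
integers. Put $j^*=k(j+1)$, $m=\lceil 11j^*/\epsilon^2\rceil$ and
$\Delta^*=\|A-A^{(m)}\|_F^2$. A randomized algorithm with running time
\[
O\left(\nnz(A)\frac{j^*}{\epsilon^3}+(n+d)\frac{{j^*}^2}{\epsilon^6}\right)
\]
outputs a matrix $A^*$ of rank at most $m$ such that, with probability at least
$1-2^{-m/\epsilon}$,
\[
\left|\dist^2(A^*,\Cl)+\Delta^*-\dist^2(A,\Cl)\right|\le\epsilon\,\dist^2(A,\Cl)
\]
holds simultaneously for all unions $\Cl$ of $k$ linear or affine subspaces of
dimension at most $j$.
\end{theorem}

\begin{remark}
The proof has two ideas. First, assigning the points to locations in $\Cl$ gives
a matrix $Y$ of rank at most $j^*$, and the only part of the error that depends
on $Y$ is $2\langle A-A^*,Y\rangle$. This is small when $A-A^*$ has small
spectral norm. Second, if the sketch misses even one direction in which $A$ is
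large, then a certain Gaussian integral is large. Markov's inequality therefore
excludes all such directions at once.
\end{remark}

\begin{remark}
As in~\cite{PS18}, the algorithm reads $A$ twice and returns $A^*$ in factored
form. Any failure probability $\delta$ can be reached by adding
$O(\log(1/\delta))$ rows to the sketch.
\end{remark}

\subsection{Related work}
Feldman \textit{et al.}~\cite{FSS13} proved the inequality of
Theorem~\ref{thm:main} for an exact SVD truncation. They split the cost into the
distance to the span of $\Cl$ and the distance inside that span. The first part
is handled by a coreset for subspaces, and the second by a weak triangle
inequality. Balcan \textit{et al.}~\cite{BKLW14} used the same split for
distributed PCA. They also used a randomized SVD with a spectral norm guarantee,
but the bound for their fast algorithm has an extra additive error. Pratap and
Sen~\cite{PS18} combined the split with the low-rank approximation theorem of
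Sarl\'os~\cite{Sar06} and the analysis of Cohen \textit{et al.}~\cite{CEMMP15}.
Sohler and Woodruff~\cite{SW18} extended dimension reduction to other powers of
the distance.

Treating clustering as constrained low-rank approximation goes back to Drineas
\textit{et al.}~\cite{DFKVV04}. Closest to our use of it is~\cite{CEMMP15}, which
preserves $\|A-QA\|_F^2$ for low-rank projectors $Q$. We preserve $\|A-Y\|_F^2$
for all low-rank $Y$, because our centers are prescribed by the query. Bounding
the low-rank part of an error by its spectral norm is a standard device in
spectral clustering~\cite{KV09}. A passage from spectral to Frobenius error like
our Lemma~\ref{lem:trunc} appears in the analysis of Frequent
Directions~\cite{GLPW16}.

The spectral bound that we need, Theorem~\ref{thm:spectral}, is known up to
constants~\cite{HMT11,CNW16,HKNPU21}. Those proofs rest on estimates for the
extreme singular values of random matrices, or on subspace embeddings. The core
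of the bound, Lemma~\ref{lem:kernel}, is the ellipsoid case of the low
$M^*$-estimate~\cite{PT86}. Our contribution here is only the direct proof. It is
related in spirit to the volume arguments of Szarek~\cite{Sza78} and
Klartag~\cite{Kla04}, and to the Gaussian smoothing used by
Oliveira~\cite{Oli16}. The change of variables leading from the lemma to the
theorem is the one that defines ridge leverage scores; see~\cite{CMM17}.

\paragraph{Organization of the paper:}
Section~\ref{sec:prelim} fixes the notation and lists the textbook facts that we
use. Section~\ref{sec:spectral} proves the spectral bound, and
Section~\ref{sec:clustering} deduces Theorem~\ref{thm:main}.
Section~\ref{sec:conclusion} concludes. The appendix treats sketches with $\pm1$
entries and is not needed for Theorem~\ref{thm:main}.

\section{Preliminaries}\label{sec:prelim}

\begin{center}
\begin{tabular}{|c|l|}
\hline
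\multicolumn{2}{|c|}{\bf Notations}\\
\hline
$\sigma_i(B)$ & $i$-th largest singular value of $B$, zero for $i>\mathrm{rank}(B)$\\
\hline
$B^{(m)}$ & SVD of $B$ truncated to its $m$ largest singular values\\
\hline
$\sigma_i,\ \tau_s$ & $\sigma_i=\sigma_i(A)$ and
  $\tau_s=\sum_{i>s}\sigma_i^2=\|A-A^{(s)}\|_F^2$\\
\hline
$\|x\|,\ \|B\|_2,\ \|B\|_F$ & Euclidean, spectral and Frobenius norms\\
\hline
$\langle B,F\rangle$ & inner product $\tr(BF^T)$\\
\hline
$B_{i*},\ B^+$ & $i$-th row and pseudoinverse of $B$\\
\hline
$\nnz(A)$ & number of non-zero entries of $A$\\
\hline
\end{tabular}
\end{center}

All projectors are orthogonal. A \emph{Gaussian} vector or matrix has independent
$N(0,1)$ entries. An arithmetic operation or a random sample takes unit time, and
the thin SVD of a $p\times r$ matrix takes time $O(pr^2)$.

\begin{fact}[Eckart--Young]\label{fact:ey}
If $Y$ has rank at most $s$, then $\|A-Y\|_F^2\ge\tau_s$.
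\end{fact}

\begin{fact}[Pythagoras and Weyl]\label{fact:weyl}
If $BF^T=0$, then $(B+F)(B+F)^T=BB^T+FF^T$. Hence
$\|B+F\|_F^2=\|B\|_F^2+\|F\|_F^2$ and, for every $i$,
\[
0\le\sigma_i^2(B+F)-\sigma_i^2(B)\le\|F\|_2^2 .
\]
\end{fact}

\begin{fact}[Hadamard]\label{fact:hadamard}
The determinant of a positive semidefinite matrix is at most the product of its
diagonal entries.
\end{fact}

\begin{fact}[Gaussian integrals]\label{fact:gauss}
For a Gaussian vector $h$ and a fixed matrix $B$, we have
$\E\,e^{-\|Bh\|^2/2}=\det(I+BB^T)^{-1/2}$. For $z\sim N(0,1)$ and even $r\ge2$,
\[
\E\,z^r=1\cdot3\cdots(r-1)\ \ge\ (r/2)!\ \ge\ \left(\frac{r}{2e}\right)^{r/2}.
\]
\end{fact}

\paragraph{Distance to a closed set:}
Let $\Cl\subseteq\R^d$ be closed and non-empty, and let $B\in\R^{n\times d}$.
Each row of $B$ chooses its nearest point separately, so
\begin{equation}\label{eq:min}
\dist^2(B,\Cl)=\min\left\{\|B-Y\|_F^2\ :\ Y\in\R^{n\times d}
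\text{ has all its rows in }\Cl\right\}.
\end{equation}

\section{Simpler analysis of randomized low-rank approximation}
\label{sec:spectral}

This section contains the probabilistic part of the proof. We show that
projecting $A$ onto the span of a few random combinations of its rows leaves a
residual that is small in every direction.

\begin{theorem}[cf.~\cite{HMT11,CNW16,HKNPU21}]\label{thm:spectral}
Let $1\le s\le t$ be integers, and let $r\ge400t$ be even. Let $S$ be an
$r\times n$ Gaussian matrix, and let $\Pi$ be the projector onto the row space of
$SA$. With probability at least $1-2^{1-r}$,
\[
\|A-A\Pi\|_2^2\le\tau_s/t .
\]
\end{theorem}

\begin{proof}
Put $\lambda=\tau_s/t$, $D=(A^TA+\lambda I)^{1/2}$ and $M=AD^+$. Since
$\ker D\subseteq\ker A$, we have $A=MD$. Moreover,
\[
\|M\|_F^2=\sum_{i:\,\sigma_i>0}\frac{\sigma_i^2}{\sigma_i^2+\lambda}\le s+t\le2t .
\]
Indeed, each term is at most $1$, and the terms with $i>s$, if there are any, sum
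to at most $\tau_s/\lambda=t$.

Suppose that the event of Lemma~\ref{lem:kernel} below holds for $M$. If $SAx=0$,
then $Dx\in\ker(SM)$, and so
\[
\|Ax\|^2=\|MDx\|^2\le\frac{200t}{r}\|Dx\|^2
\le\frac12\left(\|Ax\|^2+\lambda\|x\|^2\right).
\]
Thus $\|Ax\|^2\le\lambda\|x\|^2$ on $\ker(SA)$, which is the range of $I-\Pi$.
\qed
\end{proof}

\begin{lemma}\label{lem:kernel}
Let $M\in\R^{n\times d}$, and let $S$ be an $r\times n$ Gaussian matrix with $r$
even. With probability at least $1-2^{1-r}$, every $x\in\ker(SM)$ satisfies
\[
\|Mx\|^2\le\frac{100}{r}\,\|M\|_F^2\,\|x\|^2 .
\]
\end{lemma}

\begin{proof}
We may assume $\|M\|_F=1$. Let $h\in\R^d$ be a Gaussian vector independent of
$S$, and define
\[
w(h)=e^{-\|SMh\|^2/2},\qquad W=\E_h\,w(h),\qquad
\Phi=\E_h\left[\|Mh\|^r\,w(h)\right].
\]
We bound the ratio $\Phi/W$, which depends only on $S$, from both sides.

\emph{Upper bound.} For fixed $h$, the vector $SMh$ is distributed as $\|Mh\|$
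times a Gaussian vector in $\R^r$. So $\E_S\,w(h)=(1+\|Mh\|^2)^{-r/2}$ by
Fact~\ref{fact:gauss}, and therefore $\E_S\,\Phi\le1$. Next,
Facts~\ref{fact:gauss} and~\ref{fact:hadamard} give
\begin{equation}\label{eq:W}
W^{-2}=\det\left(I+SMM^TS^T\right)\le\prod_{i=1}^r\left(1+\|S_{i*}M\|^2\right).
\end{equation}
The factors are independent and have mean $1+\|M\|_F^2=2$, so
$\E_S\,W^{-2}\le2^r$. By Markov's inequality, with probability at least
$1-2^{1-r}$ we have both $\Phi\le2^r$ and $W^{-2}\le4^r$. In that case
$\Phi/W\le4^r$.

\emph{Lower bound.} Fix such an $S$ and any unit vector $x\in\ker(SM)$. Write
$h=h'+zx$, where $z=h^Tx\sim N(0,1)$ is independent of $h'$. Then $w(h)=w(h')$.
By convexity, $\frac12(\|u+v\|^r+\|u-v\|^r)\ge\|v\|^r$ for all vectors $u,v$.
Since $z$ is symmetric, it follows that
\[
\Phi=\E_{h'}\left[w(h')\,\E_z\|Mh'+zMx\|^r\right]
\ge W\,\|Mx\|^r\,\E\,z^r
\ge W\left(\frac{r\|Mx\|^2}{2e}\right)^{r/2}.
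\]
Together, the two bounds give $\|Mx\|^2\le32e/r<100/r$.
\qed
\end{proof}

\section{Simpler analysis of the coreset for projective clustering}
\label{sec:clustering}

Algorithm~\ref{alg:main} is the sketch-and-truncate procedure of
Sarl\'os~\cite{Sar06} used in~\cite{PS18}, with a Gaussian sketch.

\begin{algorithm}[ht]
\KwInput{$A\in\R^{n\times d}$, integers $k\ge1$ and $j\ge0$, and $\epsilon\in(0,1)$.}
\KwResult{A matrix $A^*$ of rank at most $m$, in factored form.}
Set $j^*=k(j+1)$, $m=\lceil11j^*/\epsilon^2\rceil$, $t=\lceil9m/\epsilon\rceil$
and $r=400t$.\\
Draw an $r\times n$ Gaussian matrix $S$. Compute a matrix $V$ whose columns are
an orthonormal basis of the row space of $SA$.\\
Compute $AV$ and its SVD. Let $Z$ consist of its top $m$ right singular vectors,
or all of them if there are fewer.\\
Return the two factors of $A^*=(AVZ)(VZ)^T$.
\caption{Sketch, project and truncate.}\label{alg:main}
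\end{algorithm}

\noindent\textbf{Proof of Theorem~\ref{thm:main}:}
Forming $SA$ and $AV$ takes time $O((\nnz(A)+n+d)r)$, and the other steps take
$O((n+d)r^2)$. As $r=O(j^*/\epsilon^3)$, this is the claimed running time.

The output is $A^*=(A\Pi)^{(m)}$, where $\Pi=VV^T$. Write $\tau=\tau_{j^*}$ and
$R=A-A^*$. By Theorem~\ref{thm:spectral} with $s=j^*$, we have
$\|A-A\Pi\|_2^2\le\epsilon\tau/(9m)$ with probability at least
$1-2^{1-r}\ge1-2^{-m/\epsilon}$. Assume that this holds. Since the singular
values are non-increasing,
$\sigma_{m+1}^2\le\tau/(m-j^*)\le\epsilon^2\tau/(10j^*)$. Lemma~\ref{lem:trunc}
below now gives $R{A^*}^T=0$ and
\begin{equation}\label{eq:res}
j^*\|R\|_2^2\le\frac{\epsilon^2\tau}{10}+\frac{\epsilon^3\tau}{99}
\le\frac{\epsilon^2\tau}{9},
\qquad
0\le\|R\|_F^2-\Delta^*\le\frac{\epsilon\tau}{9}.
\end{equation}

Let $Y\in\R^{n\times d}$ be any matrix of rank at most $j^*$, and let $Q$ be the
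projector onto its \emph{column} space. From $R{A^*}^T=0$ we get
$\langle R,A^*\rangle=0$ and
$\langle QR,A\rangle=\langle QR,R\rangle=\|QR\|_F^2$. Expanding
$A-Y=(A^*-Y)+R$ and using $Y=QY$, we obtain
\begin{equation}\label{eq:identity}
\begin{split}
\|A^*-Y\|_F^2+\|R\|_F^2-\|A-Y\|_F^2
&=2\langle R,Y\rangle=2\langle QR,Y\rangle\\
&=2\|QR\|_F^2-2\langle QR,A-Y\rangle .
\end{split}
\end{equation}
Put $\rho=\|A-Y\|_F$. Then $\tau\le\rho^2$ by Fact~\ref{fact:ey}, so
$\|QR\|_F\le\|Q\|_F\|R\|_2\le\epsilon\rho/3$ by~\eqref{eq:res}. We apply
Cauchy--Schwarz in~\eqref{eq:identity}, and use~\eqref{eq:res} to replace
$\|R\|_F^2$ by $\Delta^*$:
\[
\left|\|A^*-Y\|_F^2+\Delta^*-\rho^2\right|
\le\left(\frac{2\epsilon^2}{9}+\frac{2\epsilon}{3}+\frac{\epsilon}{9}\right)\rho^2
\le\epsilon\rho^2 .
\]
Thus every $Y$ of rank at most $j^*$ satisfies
\begin{equation}\label{eq:allY}
(1-\epsilon)\|A-Y\|_F^2\ \le\ \|A^*-Y\|_F^2+\Delta^*\ \le\ (1+\epsilon)\|A-Y\|_F^2 .
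\end{equation}

A union $\Cl$ of $k$ affine subspaces of dimension at most $j$ spans a linear
space of dimension at most $j^*$. So~\eqref{eq:allY} holds for every $Y$ with
rows in $\Cl$. Minimizing each of its three terms over these $Y$ and
using~\eqref{eq:min} proves the theorem.
\qed

\medskip
It remains to justify the effect of the truncation.

\begin{lemma}\label{lem:trunc}
Let $\Pi$ be a projector with $\|A-A\Pi\|_2^2\le\lambda$. Let $A^*=(A\Pi)^{(m)}$
and $R=A-A^*$. Then
\[
R{A^*}^T=0,\qquad \|R\|_2^2\le\sigma_{m+1}^2+\lambda,\qquad
0\le\|R\|_F^2-\tau_m\le m\lambda .
\]
\end{lemma}

\begin{proof}
Put $B=A\Pi$ and $F=A-B$. The row spaces of $A^*$, $B-A^*$ and $F$ are mutually
orthogonal, and $R=(B-A^*)+F$. This gives $R{A^*}^T=0$ and, by
Fact~\ref{fact:weyl},
\[
\|R\|_2^2\le\sigma_{m+1}^2(B)+\lambda,\qquad
\|R\|_F^2=\|A\|_F^2-\|A^*\|_F^2
=\tau_m+\sum_{i\le m}\left(\sigma_i^2-\sigma_i^2(B)\right).
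\]
The same fact applied to $A=B+F$ shows that
$0\le\sigma_i^2-\sigma_i^2(B)\le\lambda$ for all $i$.
\qed
\end{proof}

\begin{remark}
Inequality~\eqref{eq:allY} holds for each assignment separately. The guarantee
therefore persists under any restriction on the assignments that is the same for
$A$ and $A^*$, such as bounds on the cluster sizes.
\end{remark}

\noindent\textbf{Comparison with the proof of~\cite{PS18}:}
That proof uses Sarl\'os's theorem, an eigenvalue argument adapted
from~\cite{CEMMP15}, a coreset theorem for subspaces, and the weak triangle
inequality of~\cite{FSS13}. Here Section~\ref{sec:spectral} and
Lemma~\ref{lem:trunc} replace the first of these, and
identity~\eqref{eq:identity} replaces the other three.

This route also avoids two difficulties in the argument of~\cite{PS18}. First,
that argument invokes the Frobenius norm guarantee of~\cite{Sar06} with accuracy
$\epsilon^2/52$. This calls for a sketch with $\Theta(j^*/\epsilon^4)$ rows,
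while the running time is computed for $\Theta(j^*/\epsilon^3)$ rows. The
spectral bound shows that the smaller sketch is enough. Second, that argument
uses $R^TA^*=0$. For a projection $A^*=AP$, this holds only if the range of $P$
is invariant under $A^TA$. By working with the column space of $Y$, we need only
$R{A^*}^T=0$, which always holds.

The algorithm of~\cite{PS18} uses random signs where we use Gaussians. Only
Lemma~\ref{lem:kernel} depends on this choice, and we prove its analogue in the
appendix.

\begin{lemma}\label{lem:signs}
If $S$ has independent uniform $\pm1$ entries, then the conclusion of
Lemma~\ref{lem:kernel}, with $500$ in place of $100$, holds with probability at
least $1-2(5/6)^{r/4}$.
\end{lemma}

\noindent
Our proof works for every integer $m\ge11j^*/\epsilon^2$. Taking $r\ge2000t$, it
therefore also applies to the algorithm of~\cite{PS18} itself, which has
$m=\lceil52j^*/\epsilon^2\rceil$.

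The truncation, and the extra factor $1/\epsilon$ in the sketch size, serve only
to make the additive constant equal to $\|A-A^{(m)}\|_F^2$. If another constant
is acceptable, both can be dropped, and the constant is then easy to compute.

\begin{corollary}\label{cor:fast}
In time $O(\nnz(A)j^*/\epsilon^2+(n+d){j^*}^2/\epsilon^4)$ one can compute a
factored matrix $A'$ of rank $O(j^*/\epsilon^2)$ and a number $\Delta'\ge0$ such
that, with probability at least $1-2^{-j^*/\epsilon^2}$, all sets $\Cl$ as in
Theorem~\ref{thm:main} satisfy
\[
\left|\dist^2(A',\Cl)+\Delta'-\dist^2(A,\Cl)\right|\le\epsilon\,\dist^2(A,\Cl).
\]
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:spectral} with $s=j^*$, $t=\lceil9j^*/\epsilon^2\rceil$
and $r=400t$. Put $A'=A\Pi=(AV)V^T$, $R=A-A'$ and
$\Delta'=\|R\|_F^2=\|A\|_F^2-\|AV\|_F^2$. Then $R{A'}^T=0$, and~\eqref{eq:res}
holds with $\Delta'$ in place of $\Delta^*$. The rest of the proof of
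Theorem~\ref{thm:main} is unchanged.
\qed
\end{proof}

\section{Conclusion and open problems}\label{sec:conclusion}
We proved the theorem of Pratap and Sen, with its stated rank and running time,
from one matrix identity and one Gaussian averaging argument. We leave two
questions about the method. Can the averaging argument be adapted to sparse
sketches, so as to reduce the factor multiplying $\nnz(A)$? Is there an equally
short treatment of sums of unsquared distances~\cite{SW18}, where
identity~\eqref{eq:identity} is not available?

\appendix
\section{Appendix}

\textbf{Proof of Lemma~\ref{lem:signs}:}
We may assume $\|M\|_F^2=1/5$. Put $q=5/6$. Keep $h$, $w$ and $W$ from the proof
of Lemma~\ref{lem:kernel}, but now let
\[
\Phi=\E_h\left[\mathbf{1}\{\|Mh\|\ge1\}\,w(h)\right].
\]

\emph{Upper bound.} Let $\|y\|\ge1$. The variable $\xi=S_{i*}y/\|y\|$ satisfies
$\E\,\xi^2=1$ and $\E\,\xi^4\le3$. Since $e^{-u}\le1-u+u^2/2$ for $u\ge0$,
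\[
\E\,e^{-(S_{i*}y)^2/2}\le\E\,e^{-\xi^2/3}\le1-\frac13+\frac{3}{18}=q .
\]
The rows of $S$ are independent, so $\E_S\,\Phi\le q^r$. Also,
$\E_S\,W^{-2}\le(6/5)^r=q^{-r}$ by~\eqref{eq:W}. By Markov's inequality, with
probability at least $1-2q^{r/4}$ we have both $\Phi\le q^{3r/4}$ and
$W^{-2}\le q^{-5r/4}$. In that case $\Phi/W\le q^{r/8}$.

\emph{Lower bound.} Fix such an $S$ and a unit vector $x\in\ker(SM)$ with
$Mx\neq0$. Put $a=1/\|Mx\|$, so that $a\ge\sqrt5$, and write $h=h'+zx$ as before.
If $|z|\ge a$, then at least one of the vectors $Mh'\pm zMx$ has norm at least
$1$. By the symmetry of $z$,
\[
\frac{\Phi}{W}\ge\Pr[z\ge a]\ge\frac{e^{-(a+1)^2/2}}{\sqrt{2\pi}}\ge e^{-2a^2}.
\]
The second inequality integrates the density over $[a,a+1]$, and the third uses
$a\ge2$. The two bounds give $a^2\ge r\ln(6/5)/16\ge r/100$. Hence
$\|Mx\|^2\le100/r=500\,\|M\|_F^2/r$.
\qed

\end{document}
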